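# A Short Convergence Proof for Hybrid Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid local SGD (HL-SGD) is a federated learning method in which devices gossip within clusters and a server periodically averages a sample of models from each cluster. Guo, Sun, Hu and Gong (2022) established its nonconvex convergence rate by solving two coupled recursions for the intra-cluster and inter-cluster consensus errors. This paper gives a proof that needs neither recursion. Freezing the gradients at the server model makes a round linear, and the resulting update is an unbiased gradient estimate. One application of the triangle inequality controls the cost of freezing. A round is therefore a single inexact SGD step. The argument is self-contained, covers full and partial participation together, and recovers both of the original theorems and their corollary. For partial participation it also removes the connectivity condition and lowers the sampling variance term by a factor of at least $K\tau$, where $K$ is the number of clusters and $\tau$ is the round length.

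## 1 Introduction

Federated learning (FL) systems often have fast device-to-device (D2D) links and slow links to the server. HL-SGD (Guo et al., 2022) uses the fast links after every stochastic gradient step and the slow links once every $\tau$ steps. Its convergence theorems show how much D2D mixing reduces the effects of heterogeneous data, gradient noise and device sampling.

The original proof is long. It applies the descent inequality at every local step, which produces five error terms. These depend on two consensus errors, each of which drives the other. The resulting $2\times2$ recursion is diagonalized, and its eigenvalues are estimated in two connectivity regimes. Partial participation requires a second eigenvalue analysis. In all, the proof takes four lemmas, seven propositions and about 140 numbered displays.

The coupling can be avoided. We split the displacement of the devices from the server model into a linear part and a remainder. The linear part is driven by the gradients at the server model and by the noise, and its size is given by geometric sums. This is the only place where the contraction of gossip is needed. The remainder already carries the small factor $\eta\tau L$, where $\eta$ is the learning rate and $L$ the smoothness constant. To bound it, we only need that gossip does not increase norms.

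The contributions of this paper are as follows:

- We prove Theorems 1 and 2 and Corollary 1 of Guo et al. (2022) from one descent inequality per round and three short estimates. The proof has no consensus recursion, eigendecomposition or case distinction.
- We obtain small explicit constants, and the guarantee holds for the models that the server actually computes.
- We strengthen the partial participation theorem. It holds for every connectivity, and its sampling term does not depend on the inter-cluster heterogeneity.

## 2 Background and Related Work

Analyses of gossip methods usually follow the network average step by step and bound the consensus error around it (Lian et al., 2017; Koloskova et al., 2020; Wang & Joshi, 2021). Chen et al. (2021) treat periodic global averaging with one cluster and full participation. In that special case their lower-order terms are sharper than those below. Takezawa et al. (2026) refine the noise term of gossip SGD using the whole spectrum of the mixing matrix. Closest to our setting, Rodio et al. (2025) split the disagreement orthogonally into intra-cluster and inter-cluster parts. Their server samples from the whole network rather than from each cluster, so their sampling term differs and includes inter-cluster heterogeneity. We know of no earlier proof of both HL-SGD theorems other than the original.

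A second line of work treats a pass of several updates as one gradient step with an error. This view is classical for incremental methods (Bertsekas & Tsitsiklis, 2000). Karimireddy et al. (2020) use it for FedAvg, measuring client drift from the server model, and so do Wang et al. (2026). We take this viewpoint from them. Their algorithms have no gossip, so their drift bounds do not capture the benefit of D2D connectivity.

Our other tools are also known. Expansion in powers of the mixing matrix appears in Lian et al. (2017) and Wang & Joshi (2021). The triangle inequality in $L^2$ is applied to gossip errors by, for example, Kluger et al. (2026). The sampling identity is the variance formula for stratified sampling (Cochran, 1977), and the learning rate is tuned as in Koloskova et al. (2020). Our contribution is to freeze the gradients *before* separating the intra-cluster and inter-cluster parts, so that the two parts never interact.

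## 3 System Model

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1$ for an all-ones vector. Let $J=\mathbf 1\mathbf 1^\top/n\in\mathbb R^{n\times n}$.

There are $N=Kn$ devices, divided into clusters $\mathcal V_1,\dots,\mathcal V_K$ of size $n$. Device $i$ has a possibly nonconvex objective $f_i:\mathbb R^d\to\mathbb R$. The aim is to minimize

$$f=\frac1N\sum_{i=1}^N f_i=\frac1K\sum_{k=1}^K\bar f_k,\qquad \bar f_k=\frac1n\sum_{i\in\mathcal V_k}f_i. \tag{1}$$

The initial model $x^0$ is deterministic, and $\Delta=f(x^0)-\inf f$ is finite. We take $\Delta>0$, since otherwise $x^0$ is already a minimizer.

## 4 Hybrid Local SGD

The method has a learning rate $\eta$, a round length $\tau$, a sample size $1\le m\le n$, and an $n\times n$ mixing matrix $W_k$ for each cluster.

**Algorithm 1** (HL-SGD; Guo et al., 2022). For $r=0,\dots,R-1$:

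1. Every device sets $x_i^{r,0}=x^r$.
2. For $s=0,\dots,\tau-1$, every device $i\in\mathcal V_k$ computes a stochastic gradient $g_i^{r,s}$ at $x_i^{r,s}$ and sets
$$x_i^{r,s+1}=\sum_{j\in\mathcal V_k}(W_k)_{ij}\big(x_j^{r,s}-\eta g_j^{r,s}\big). \tag{2}$$
3. The server draws a set $S_k^r$ of $m$ devices from each cluster and sets
$$x^{r+1}=\frac1{Km}\sum_{k=1}^K\sum_{i\in S_k^r}x_i^{r,\tau}. \tag{3}$$

Full participation means $m=n$. We write $\bar x^{r,s}=\frac1N\sum_i x_i^{r,s}$, so that $\bar x^{r,0}=x^r$.

## 5 Convergence Analysis of HL-SGD

We use the assumptions of Guo et al. (2022), with the same numbering.

**Assumption 1** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Gradient noise). *Given the past, the vectors $g_i^{r,s}-\nabla f_i(x_i^{r,s})$, $1\le i\le N$, are independent, with mean zero and second moment at most $\sigma^2$.*

**Assumption 3** (Mixing). *For every $k$, we have $W_k\mathbf 1=\mathbf 1$, $\mathbf 1^\top W_k=\mathbf 1^\top$ and $\|W_k-J\|_2\le\rho_k\le1$.*

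**Assumption 4** (Intra-cluster dissimilarity). *For all $x$ and $k$, $\frac1n\sum_{i\in\mathcal V_k}\|\nabla f_i(x)-\nabla\bar f_k(x)\|^2\le\epsilon_k^2$.*

**Assumption 5** (Inter-cluster dissimilarity). *For some $\alpha\ge1$ and all $x$, $\frac1K\sum_k\|\nabla\bar f_k(x)\|^2\le\alpha^2\|\nabla f(x)\|^2+\epsilon_g^2$.*

**Assumption 6** (Sampling). *The sets $S_k^r$ are uniformly random $m$-element subsets of the $\mathcal V_k$, independent of each other and of everything drawn earlier.*

The independence conditions in Assumptions 2 and 6 are those used in the original proof; see its equations (22), (40) and (116). Assumption 3 is slightly weaker than the original, which also requires nonnegative entries and $\rho_k<1$.

### 5.1 Main Results

All proofs are in Appendices A and B. Let

$$\rho=\max_k\rho_k,\qquad D=\min\Big\{\frac1{1-\rho},\tau\Big\},\qquad \bar\epsilon_L^2=\frac1K\sum_k\epsilon_k^2,\qquad G_p=\frac{n-m}{m(n-1)}. \tag{4}$$

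We set $G_p=0$ when $m=n$, and we read a positive number divided by zero as $+\infty$. Define

$$\begin{aligned}
V&=\rho^2D^2\bar\epsilon_L^2+\rho^2D\sigma^2,\qquad B=\tau^2\epsilon_g^2+\frac{\tau\sigma^2}{n}+V,\\
B_0&=\tau^2\epsilon_g^2+\tau\rho^2D\bar\epsilon_L^2+\tau\Big(\frac1n+\rho^2\Big)\sigma^2.
\end{aligned} \tag{5}$$

The coefficient in the original theorems is $B_0$, and $B\le B_0$ because $D\le\tau$. The original learning rate uses

$$r_0=8\Delta,\qquad r_1=16L\sigma^2/N,\qquad r_2=16C_1L^2B_0, \tag{6}$$

where $C_1$ is a sufficiently large universal constant. Here any $C_1\ge1$ will do. As in the original statements, $O(\cdot)$ hides only numerical constants and the dependence on $L$, $\Delta$ and $\alpha$.

**Theorem 1** (Full device participation). *Suppose that Assumptions 1–5 hold, $m=n$, and*

$$\eta=\min\Big\{\frac1{4C_1\alpha\tau L},\ \Big(\frac{r_0}{r_1\tau R}\Big)^{1/2},\ \Big(\frac{r_0}{r_2\tau R}\Big)^{1/3}\Big\}. \tag{7}$$

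*Then for every $R\ge1$,*

$$\min_{r,s}\mathbb E\|\nabla f(\bar x^{r,s})\|^2\le\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2=O\Big(\frac{\sigma}{\sqrt{N\tau R}}+\frac{B_0^{1/3}}{(\tau R)^{2/3}}+\frac1R\Big). \tag{8}$$

This is Theorem 1 of Guo et al. (2022), with the same learning rate. The next result allows any sample size.

**Theorem 2** (Partial device participation). *Suppose that Assumptions 1–6 hold, and let $\mathcal E_*^2=nG_pV/\tau$. For every $R\ge1$, the learning rate given in Appendix B.5 yields*

$$\min_{r,s}\mathbb E\|\nabla f(\bar x^{r,s})\|^2\le\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2=O\Big(\frac{\sigma+\mathcal E_*}{\sqrt{N\tau R}}+\frac{B^{1/3}}{(\tau R)^{2/3}}+\frac1R\Big). \tag{9}$$

**Comparison to the original bound.** Theorem 2 of Guo et al. (2022) has the same form, with the differences listed in Table 1. Its sampling term is

$$\mathcal E^2=\big(D\epsilon_g^2+\rho D\bar\epsilon_L^2+\sigma^2\big)\Big(G_p+\frac1{\tau^2}\Big)D\rho N+\frac{n\rho^2\sigma^2}{m\tau}\ \ge\ NG_pV=K\tau\,\mathcal E_*^2. \tag{10}$$

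The inequality follows by dropping nonnegative terms and using $\rho\ge\rho^2$. It also holds for the slightly smaller $\mathcal E^2$ in equation (60) of that paper. Thus (9) implies the original theorem in either version.

Table 1: Bounds for partial participation.

| | Guo et al. (2022) | Theorem 2 |
|---|---|---|
| Connectivity condition | $\rho\le1-1/\tau$ | none |
| Sampling term | $\mathcal E$ | $\mathcal E_*\le\mathcal E/\sqrt{K\tau}$ |
| Coefficient of $(\tau R)^{-2/3}$ | $B_0^{1/3}$ | $B^{1/3}\le B_0^{1/3}$ |
| Coefficient of $1/R$ | $\max\{1,G_pD\rho\}$ | $1$ |

**Corollary 1.** *In the setting of Theorem 2, suppose that $\rho^2D^2\le m\tau/n$. Then*

$$\min_{r,s}\mathbb E\|\nabla f(\bar x^{r,s})\|^2=O\Big(\frac{\sigma+\bar\epsilon_L}{\sqrt{N\tau R}}+\frac{B^{1/3}}{(\tau R)^{2/3}}+\frac1R\Big). \tag{11}$$

*In particular, this holds under the condition $\rho\le\min\{m,\tau-1\}/(4N)$ of the original corollary.*

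The original condition forces $\rho\le1/(4K)$. The new one holds for any fixed $\rho<1$ once $\tau$ is large enough.

## 6 Conclusion

A round of HL-SGD is an SGD step of length $\eta\tau$, up to an error of second order in $\eta$. The network's connectivity enters only through the quantity $V$, which comes from two geometric sums. This gives both convergence theorems of Guo et al. (2022) at once, with a smaller cost for device sampling.

## References

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

Y. Chen, K. Yuan, Y. Zhang, P. Pan, Y. Xu, and W. Yin. Accelerating gossip SGD with periodic global averaging. *ICML*, 2021. arXiv:2105.09080.

W. G. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.

Y. Guo, Y. Sun, R. Hu, and Y. Gong. Hybrid local SGD for federated learning with heterogeneous communications. *ICLR*, 2022.

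S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.

N. Kluger, A. Attia, and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

A. Rodio, G. Neglia, Z. Chen, and E. G. Larsson. A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication. arXiv:2511.11560, 2025.

Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. *ICML*, 2026. arXiv:2606.09154.

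J. Wang and G. Joshi. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. *Journal of Machine Learning Research*, 22, 2021.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

## A Preliminaries

Assumptions 1–6 are in force throughout; Assumption 6 is automatic when $m=n$. Fix a round $r$ and put

$$\gamma=\eta\tau,\qquad h^2=\mathbb E\|\nabla f(x^r)\|^2.$$

For a random $N\times d$ matrix $Z$ with rows $z_i$, let

$$\bar z=\frac1N\sum_iz_i,\qquad \|Z\|_{\mathbb E}=\Big(\frac1N\,\mathbb E\|Z\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle inequality and Pythagoras' theorem. All iterates have finite second moments, by induction from Assumptions 1 and 2.

**Mixing.** Let $W=\operatorname{diag}(W_1,\dots,W_K)$, $P=\operatorname{diag}(J,\dots,J)$ and $Q=I-P$. The matrices $P$ and $Q$ are complementary orthogonal projections. Assumption 3 gives $PW=WP=P$, and hence $QW=(W-P)Q$, where $\|W-P\|_2\le\rho\le1$. For $j\ge1$ it follows that

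$$PW^j=P,\qquad\|QW^jZ\|\le\rho^j\|QZ\|,\qquad\|W^jZ\|\le\|Z\|. \tag{12}$$

**Dynamics within a round.** Define four $N\times d$ matrices by their $i$-th rows:

| Matrix | Row $i$ | Meaning |
|---|---|---|
| $U^s$ | $x_i^{r,s}-x^r$ | displacement |
| $H$ | $\nabla f_i(x^r)$ | frozen gradient |
| $\Xi^s$ | $\xi_i^s=g_i^{r,s}-\nabla f_i(x_i^{r,s})$ | noise |
| $M^s$ | $\nabla f_i(x_i^{r,s})-\nabla f_i(x^r)$ | change of gradient |

Since $W\mathbf 1=\mathbf 1$, the update (2) reads $U^{s+1}=W\big(U^s-\eta(H+\Xi^s+M^s)\big)$, with $U^0=0$. Therefore, for $0\le s\le\tau$,

$$U^s=-\eta(Y^s+E^s),\qquad Y^s=\sum_{j=1}^sW^j(H+\Xi^{s-j}),\qquad E^s=\sum_{j=1}^sW^jM^{s-j}. \tag{13}$$

We call $Y^s$ the linear part and $E^s$ the remainder.

**Filtration.** Let $\mathcal F_s$ be generated by all earlier rounds and the first $s$ local steps of round $r$. Then $H,\Xi^0,\dots,\Xi^{s-1}$ are $\mathcal F_s$-measurable, and $\mathbb E[\Xi^s\mid\mathcal F_s]=0$. So $H,\Xi^0,\dots,\Xi^{\tau-1}$ are pairwise orthogonal in $L^2$, and they remain so when each is multiplied by a deterministic matrix. Assumption 2 also gives

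$$\|\Xi^s\|_{\mathbb E}^2\le\sigma^2,\qquad\|P\Xi^s\|_{\mathbb E}^2\le\frac{\sigma^2}n,\qquad\mathbb E\|\bar\xi^s\|^2\le\frac{\sigma^2}N. \tag{14}$$

**Sampling.** For an $\mathcal F_\tau$-measurable matrix $Z$, let $A(Z)=\frac1{Km}\sum_k\sum_{i\in S_k^r}z_i$. Then

$$\mathbb E[A(Z)\mid\mathcal F_\tau]=\bar z,\qquad\mathbb E\|A(Z)\|^2\le\|Z\|_{\mathbb E}^2,\qquad\mathbb E\|A(Z)-\bar z\|^2=\frac{G_p}K\|QZ\|_{\mathbb E}^2. \tag{15}$$

Each device is selected with probability $m/n$. This gives the first relation and, by convexity of $\|\cdot\|^2$, the second.

The third relation is trivial for $m=n$. Otherwise, condition on $\mathcal F_\tau$, let $w_i$ be the rows of $QZ$, and put $q_k=\frac1n\sum_{i\in\mathcal V_k}\|w_i\|^2$. The $w_i$ sum to zero in each cluster, so the average of $\langle w_i,w_j\rangle$ over distinct $i,j\in\mathcal V_k$ is $-q_k/(n-1)$. The sample mean $\frac1m\sum_{i\in S_k^r}w_i$ thus has mean zero and second moment

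$$\frac1{m^2}\Big(mq_k-m(m-1)\frac{q_k}{n-1}\Big)=G_pq_k.$$

The vector $A(Z)-\bar z$ is the average of these $K$ independent sample means. Its conditional second moment is therefore $G_p\sum_kq_k/K^2=G_p\|QZ\|^2/(KN)$, as claimed.

**Server dynamics.** By (3) and (13),

$$x^{r+1}=x^r-\gamma(v+e),\qquad v=\frac{A(Y^\tau)}\tau,\qquad e=\frac{A(E^\tau)}\tau. \tag{16}$$

Since $\mathbf 1^\top W=\mathbf 1^\top$, the row mean of $Y^\tau$ is $\bar y^\tau=\tau\nabla f(x^r)+\sum_{s<\tau}\bar\xi^s$. Hence

$$\tau\big(v-\nabla f(x^r)\big)=\bar\xi^0+\dots+\bar\xi^{\tau-1}+\big(A(Y^\tau)-\bar y^\tau\big). \tag{17}$$

The $\tau+1$ terms on the right are martingale differences. In particular they are orthogonal, and $\mathbb E[v\mid\mathcal F_0]=\nabla f(x^r)$.

## B Convergence Analysis

Section B.1 shows that a round decreases the objective up to two error terms. Sections B.2 and B.3 bound these terms, and Sections B.4 and B.5 deduce the theorems. Throughout,

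$$0<\eta\le\frac1{4\alpha\tau L},\qquad\text{so that}\qquad\gamma L\le\alpha\gamma L\le\frac14. \tag{18}$$

### B.1 Objective Descent

**Lemma 1.** *With $T_1=\mathbb E\|v-\nabla f(x^r)\|^2$ and $T_2=\mathbb E\|e\|^2$,*

$$\mathbb Ef(x^{r+1})\le\mathbb Ef(x^r)-\frac\gamma2h^2+L\gamma^2T_1+\frac{5\gamma}4T_2. \tag{19}$$

*Proof.* By (16), the $L$-smoothness of $f$ and $\frac12\|v+e\|^2\le\|v\|^2+\|e\|^2$,

$$f(x^{r+1})\le f(x^r)-\gamma\langle\nabla f(x^r),v+e\rangle+L\gamma^2\big(\|v\|^2+\|e\|^2\big).$$

Since $v$ is conditionally unbiased, $\mathbb E\langle\nabla f(x^r),v\rangle=h^2$ and $\mathbb E\|v\|^2=h^2+T_1$. Also $-\mathbb E\langle\nabla f(x^r),e\rangle\le h^2/4+T_2$. Take expectations and use $\gamma L\le1/4$. $\square$

### B.2 Bounding $T_1$

**Lemma 2** (Linear part). *For $0\le s\le\tau$,*

$$\|QY^s\|_{\mathbb E}^2\le V,\qquad\|Y^s\|_{\mathbb E}^2\le\alpha^2\tau^2h^2+B.$$

*Proof.* Assumptions 4 and 5 give $\|QH\|_{\mathbb E}^2\le\bar\epsilon_L^2$ and $\|PH\|_{\mathbb E}^2\le\alpha^2h^2+\epsilon_g^2$. By orthogonality, (12) and (14),

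$$\begin{aligned}
\|QY^s\|_{\mathbb E}^2&=\Big\|\sum_{j=1}^sQW^jH\Big\|_{\mathbb E}^2+\sum_{j=1}^s\|QW^j\Xi^{s-j}\|_{\mathbb E}^2\le\Big(\sum_{j=1}^s\rho^j\Big)^2\bar\epsilon_L^2+\sum_{j=1}^s\rho^{2j}\sigma^2,\\
\|PY^s\|_{\mathbb E}^2&=s^2\|PH\|_{\mathbb E}^2+\sum_{j=1}^s\|P\Xi^{s-j}\|_{\mathbb E}^2\le\tau^2(\alpha^2h^2+\epsilon_g^2)+\frac{\tau\sigma^2}n.
\end{aligned}$$

The first line is at most $V$, because $\sum_{j=1}^s\rho^j\le\rho D$ and $\sum_{j=1}^s\rho^{2j}\le\rho^2D$. Adding the two lines gives the second claim. $\square$

Applying Pythagoras' theorem to (17), and then (14), (15) and Lemma 2, we obtain

$$T_1\le\frac1{\tau^2}\Big(\frac{\tau\sigma^2}N+\frac{G_pV}K\Big)=\frac{\sigma^2+\mathcal E_*^2}{N\tau}. \tag{20}$$

### B.3 Bounding $T_2$

Let $y=\max_{s\le\tau}\|Y^s\|_{\mathbb E}$ and $u=\max_{s\le\tau}\|U^s\|_{\mathbb E}$. Smoothness gives $\|M^s\|_{\mathbb E}\le Lu$. Since $W$ does not increase norms, $\|E^s\|_{\mathbb E}\le\tau Lu$. The triangle inequality in (13) now yields

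$$u\le\eta y+\gamma Lu\le\eta y+\frac u4,$$

so $u\le\frac43\eta y$. By (15), Lemma 2 and (18),

$$T_2\le\frac{\|E^\tau\|_{\mathbb E}^2}{\tau^2}\le L^2u^2\le\frac{16}9\eta^2L^2\big(\alpha^2\tau^2h^2+B\big)\le\frac{h^2}9+\frac{16}9\eta^2L^2B. \tag{21}$$

### B.4 Proof of Theorem 1 (Full Participation)

Both theorems follow from the next inequality.

**Proposition 1.** *For every $1\le m\le n$ and every learning rate satisfying (18),*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\le\frac{3\Delta}{\eta\tau R}+\frac{3L(\sigma^2+\mathcal E_*^2)}N\,\eta+7L^2B\,\eta^2. \tag{22}$$

*Proof.* Substitute (20) and (21) into (19). Since $\frac12-\frac5{36}\ge\frac13$,

$$\frac\gamma3\,\mathbb E\|\nabla f(x^r)\|^2\le\mathbb Ef(x^r)-\mathbb Ef(x^{r+1})+\gamma\eta L\,\frac{\sigma^2+\mathcal E_*^2}N+\frac{20}9\gamma\eta^2L^2B.$$

Sum over $r$ and multiply by $3/(\gamma R)$. $\square$

It remains to insert the learning rate. For $a,\eta_0>0$ and $b,c\ge0$, the choice

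$$\eta=\min\Big\{\eta_0,\Big(\frac a{b\tau R}\Big)^{1/2},\Big(\frac a{c\tau R}\Big)^{1/3}\Big\} \tag{23}$$

satisfies

$$\frac a{\eta\tau R}+b\eta+c\eta^2\le2\Big(\frac{ab}{\tau R}\Big)^{1/2}+2c^{1/3}\Big(\frac a{\tau R}\Big)^{2/3}+\frac a{\eta_0\tau R}. \tag{24}$$

To see this, bound $1/\eta$ by the sum of the reciprocals of the three entries in (23). Then bound $b\eta$ using the second entry and $c\eta^2$ using the third.

The learning rate (7) is (23) with $(a,b,c)=(r_0,r_1,r_2)$ and $\eta_0=1/(4C_1\alpha\tau L)$. It satisfies (18) because $C_1\ge1$. For $m=n$ we have $\mathcal E_*=0$. Since also $B\le B_0$, the right side of (22) is at most $r_0/(\eta\tau R)+r_1\eta+r_2\eta^2$. By (24), this is at most

$$2\Big(\frac{128L\Delta\sigma^2}{N\tau R}\Big)^{1/2}+2(16C_1B_0)^{1/3}\Big(\frac{8L\Delta}{\tau R}\Big)^{2/3}+\frac{32C_1\alpha L\Delta}R.$$

This is the rate in (8). The first inequality in (8), and likewise in (9), holds because $\bar x^{r,0}=x^r$. $\square$

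### B.5 Proof of Theorem 2 and Corollary 1 (Partial Participation)

Choose $\eta$ by (23) with

$$a=3\Delta,\qquad b=\frac{3L(\sigma^2+\mathcal E_*^2)}N,\qquad c=7L^2B,\qquad\eta_0=\frac1{4\alpha\tau L}.$$

Then (22) and (24) give

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\le6\Big(\frac{L\Delta(\sigma^2+\mathcal E_*^2)}{N\tau R}\Big)^{1/2}+8B^{1/3}\Big(\frac{L\Delta}{\tau R}\Big)^{2/3}+\frac{12\alpha L\Delta}R,$$

which proves Theorem 2.

For the corollary, $G_p\le1/m$ and $D\ge1$ imply

$$\mathcal E_*^2\le\frac{n\rho^2D^2}{m\tau}\big(\bar\epsilon_L^2+\sigma^2\big)\le\bar\epsilon_L^2+\sigma^2,$$

and (11) follows. Finally, the original condition gives $\rho\le m/(4N)\le1/4$. Then $D\le4/3$ and $\rho D\le m/n\le1$, so $\rho^2D^2\le m\tau/n$. $\square$

**Remark.** The same rates hold on average over all local steps. Indeed, smoothness and (21) give, for every $s\le\tau$,

$$\mathbb E\|\nabla f(\bar x^{r,s})\|^2\le2h^2+2L^2u^2\le3\,\mathbb E\|\nabla f(x^r)\|^2+4\eta^2L^2B.$$

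The average over $r$ and $s$ is therefore at most four times the right side of (22).
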